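# The Optimal Confidence of Fraction-Accurate Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of certifying the fraction of categories on which a classifier is accurate is studied, when $N$ categories are sampled and $M$ instances of each are tested. The smallest slack that any estimator can guarantee at a given confidence is determined, up to a factor polylogarithmic in that slack. The result is non-asymptotic and uniform in $N$, $M$, the confidence and the accuracy tolerance. The exponent is the value of an obstacle problem in the plane. It yields a sharp threshold for $M$. Above the threshold, one attains the confidence that Hoeffding's inequality would give if the true accuracies were revealed. Below it, polynomially more categories are needed. As the tolerance shrinks, the threshold is between $3$ and $3.6$ times lower than the number of instances needed by the estimator of Blake, Castiglione, Srinivasa and Brubaker.

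## 1 Introduction

A classifier with many attributes has too many categories to test one by one. Blake et al. [1] therefore measure its *sharpness*, the fraction of categories whose accuracy is at least a threshold $a$. They draw $N$ categories, test $M$ instances of each, count the categories that pass, and subtract a safety margin. Their Theorem 1 bounds from below the probability that the output is a correct lower bound.

This leaves three questions. How far below the truth must a correct bound fall? Is counting the best use of the data? How many instances does a category need?

To pose them, we fix $b>a$ and ask that the bound fall at most $\epsilon$ below the fraction of categories with accuracy at least $b$. Let $\delta$ be the error probability, $n=N/\log(1/\delta)$, and $d=\arcsin\sqrt b-\arcsin\sqrt a$. We prove the following.

- The best slack over all estimators satisfies $\log(1/\epsilon^*)=\Lambda+O(\log(2+\Lambda))$, where $\Lambda$ comes from an obstacle problem (Theorem 1).
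- There is a sharp threshold at $M=\log(1/\epsilon)/\kappa$, for a number $\kappa=\kappa(a,b)$. Above it, $\delta=\exp(-(1-o(1))N\epsilon^2/2)$ is attainable (Corollary 1). Counting has the Chernoff information $\chi$ in place of $\kappa$, and $\kappa/\chi$ tends to a universal constant in $[3,3.6]$ as $d\to0$ (Theorem 2).
- Well below the threshold the exponent has a closed form. For example, $\Lambda\sim d\sqrt{M\log n}$ when $Md^2\ll\log n\ll M$ (Theorem 2).

## 2 Prior Work

The data form a binomial mixture. Tian et al. [2] and Vinayak et al. [3] estimate the mixing law in Wasserstein distance. As in [3], bounds on Bernstein coefficients are central to our argument.

The closest work is that of Lin et al. [4], which extends results of Zhang and Amini. Under a polynomial margin condition, they find the minimax rate for the fraction above a threshold. It is governed by a resolution of order $(M\min\{M,\log N\})^{-1/2}$. They also use the fact that large variance is affordable near the threshold, an effect that our obstacle quantifies. We assume no margin condition. In our problem the constant in the resolution enters the exponent, so knowing only its order leaves the slack undetermined up to a power.

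Lee and Valiant [5] assume a gap around the threshold and determine the total number of adaptive trials up to a constant factor. They save trials by allocating them unequally. We keep the design of [1], with $M$ instances per category.

Brennan et al. [6] obtain lower confidence bounds by inverting a Kolmogorov–Smirnov band. Related intervals appear in [7, 8]. Section 7 shows that the estimator of [6] does not reach the optimal threshold.

The duality in our lower bound goes back to Donoho and Liu [9]. See also Juditsky and Nemirovski [10], and Polyanskiy and Wu [11], who combine it with complex analysis. Approximating a step on two intervals with no constraint on the coefficients corresponds to $N=\infty$. There the exponent is given by a Green function, by work of Fuchs and of Eremenko and Yuditskii [12]. Extremal subharmonic functions under an obstacle are standard in weighted potential theory [13], and so is the use of $L^2$ estimates [14, 15] to turn them into polynomials.

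## 3 Problem Setup

**Definition 1.** A *population* is a finitely supported probability measure $G$ on $[0,1]$, the law of the accuracy of a random category. Put $\theta_G(x)=G([x,1])$. We observe independent counts $X_1,\dots,X_N$ with law
$$\pi_G(k)=\int B_{M,k}(p)\,dG(p),\qquad B_{M,k}(p)=\binom Mk p^k(1-p)^{M-k}.$$
For a *score* $f=(f_0,\dots,f_M)$ we write $\mathbb E_pf=\sum_kf_kB_{M,k}(p)$.

**Definition 2.** A possibly randomized estimator $L$ has *slack* $\epsilon$ at confidence $1-\delta$ if, for every $G$,
$$\mathbb P\big(L>\theta_G(a)\big)\le\delta,\qquad \mathbb P\big(L<\theta_G(b)-\epsilon\big)\le\delta .$$
The infimum of the attainable slacks is $\epsilon^*$.

The first condition is the confidence studied in [1]. The second excludes useless bounds such as $L=0$. It needs a tolerance $b>a$, because accuracy $a$ cannot be told apart from accuracy just below $a$.

We assume throughout that $\gamma\le a<b\le1-\gamma$, $\delta\le1/4$ and $n\ge8$. The positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\gamma>0$. In particular, $b-a$ may be arbitrarily small.

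Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
$$E=[0,a]\cup[b,1],\qquad D(q)=\min_{p\in E}\mathrm{kl}(q\|p).$$
The function $D$ is nondecreasing up to a point $q_*\in(a,b)$ and nonincreasing afterwards. Its maximum $\chi$ is the Chernoff information of $a$ and $b$. For $x\in[0,1]$ and $z\in\mathbb C$, put
$$\psi(x)=\max_{q\in[0,1]}\big[\tfrac12D(q)-\mathrm{kl}(q\|x)\big],\qquad w(z)=|z|+|1-z|,\qquad \xi(z)=\frac{|z|}{w(z)} .$$

**Definition 3.** The *obstacle* is $Q(z)=\log w(z)+\psi(\xi(z))$. A subharmonic function $u$ on $\mathbb C$ is *$r$-admissible* if $u\le0$ on $E$ and $u\le r+Q$ everywhere. Let
$$\Gamma(r)=\sup\{u(x):\ x\in[a,b],\ u\text{ is $r$-admissible}\}.$$
For the experiment above we set
$$r=\frac{\log n}{2M},\qquad \Lambda=M\min\{r,\Gamma(r)\}.$$

We often use the coordinate $p(t)=(1-\cos t)/2$, and write $y=\operatorname{Im}t$. Then
$$w(p(t))=\cosh y,\qquad \xi(p(t))=\tfrac12\big(1-\cos(\operatorname{Re}t)/\cosh y\big).\tag{1}$$
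The gap $[a,b]$ is the image of an interval $[t_c-d,t_c+d]\subset(0,\pi)$, and $b-a\asymp d$. For $s,s'$ in that interval, Taylor's formula gives $\mathrm{kl}(p(s)\|p(s'))\asymp(s-s')^2$ and
$$\mathrm{kl}(p(s)\|p(s'))=(1+O(d))(s-s')^2/2.\tag{2}$$
Thus $\chi\asymp d^2$, and $\chi\sim d^2/2$ as $d\to0$.

We have $0\le\psi\le\chi/2$, and $\psi=0$ on $E$. For $x\in[a,b]$ the maximum defining $\psi$ is attained at some $q\in[a,b]$, where $|\partial_x\mathrm{kl}(q\|x)|\le Cd$. So $\psi$ is $Cd$-Lipschitz.

Finally, let
$$m=m(r)=\inf_{y>0}\frac{r+\log\cosh y}{y},\qquad m'=m(r+\chi/2).$$
Then $c\min\{1,\sqrt r\}\le m\le\min\{1,\sqrt{2r}\}$ and $m\le m'\le(1+\chi/(2r))m$. Also $m\sim\sqrt{2r}$ as $r\to0$, and $m=1$ for $r\ge\log2$.

## 4 Complexity Analysis and Comparison to Counting

A *counting estimator*, as in [1], outputs the fraction of counts that reach a cutoff, minus a constant $\epsilon_2$. Let $f^\circ_k=\mathbf 1\{k/M>q_*\}$.

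**Proposition 1.** Some counting estimator has slack $\sqrt{2/n}+2e^{-M\chi}$. Every counting estimator with slack $\epsilon$ satisfies $\epsilon+1/N\ge cM^{-1/2}e^{-M\chi}$.

**Proof.** Chernoff's bound gives
$$\mathbb E_pf^\circ\le e^{-M\chi}\quad(p\le a),\qquad \mathbb E_p(1-f^\circ)\le e^{-M\chi}\quad(p\ge b).\tag{3}$$
Average $f^\circ$, subtract $e^{-M\chi}+(2n)^{-1/2}$, and apply Hoeffding's inequality.

For the converse, assume $\epsilon<1$. The point masses at $0$ and $1$ force $0\le\epsilon_2\le\epsilon$. Now take point masses just below $a$ and at $b$. A binomial median is within $1$ of the mean, so both error probabilities of the cutoff are at most $\epsilon+1/N$. Their sum is at least $\min\{B_{M,k}(a),B_{M,k}(b)\}$ for every $k$. Take $k$ nearest to $Mq_*$ and use Stirling's formula. ∎

To compare $\Gamma$ with $\chi$ we need three elementary tools.

**Lemma 1.** Let $B\ge0$.

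(a) If $v$ is subharmonic and at most $B$ on a disc $|t-t_0|\le R$, and $v\le0$ on a closed radius, then $v(t)\le2B(|t-t_0|/R)^{1/3}$ on the disc.

(b) If $u$ is subharmonic, $u\le r+Q$, and $u\le B$ on $[0,1]$, then $u(p(t))\le B+m'|y|$ for $|y|\le m'$.

(c) If $v$ is subharmonic on $\mathbb C$, $v\le r+Q\circ p$, and $v\le0$ on $p^{-1}(E)$, then $v\le\Gamma(r)$ on $[t_c-d,t_c+d]$.

**Proof.** (a) Move the radius to $[-R,0]$. On the slit disc, compare $v$ with $2B\operatorname{Re}(t/R)^{1/3}$, which is at least $B|t/R|^{1/3}$.

(b) By the three circles theorem, $\max_{\operatorname{Re}t}u(p(t))$ is an even convex function of $y$. For $|y|\le Y$ it is therefore at most $B+|y|(r+\chi/2+\log\cosh Y)/Y$. If the infimum defining $m'$ is attained at $Y$, then $m'=\tanh Y\le Y$. Otherwise let $Y\to\infty$.

(c) Take the upper regularization of $\sup_{j\in\mathbb Z,\pm}v(\pm t+2\pi j)$. It is subharmonic, even, periodic and at most $r+Q\circ p$. It is at most $0$ on $p^{-1}(E)$, because (a) applies uniformly to the family. So it equals $u\circ p$ for an $r$-admissible $u$. ∎

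**Lemma 2.**

(a) $\Gamma(r)$ is nondecreasing, $\Gamma(r)/r$ is nonincreasing, and $\min\{2r,\chi\}\le\Gamma(r)\le r+\chi/2$.

(b) If $r\ge\chi/2$, then $d\le Cm$, $\ \Gamma(r)\asymp\min\{r,\Gamma(r)\}\asymp md$, and
$$\Gamma(r)=\big(1+O((d/m)^{1/3})\big)\,md.$$

(c) The equation $\Gamma(\kappa)=\kappa$ has a unique positive solution, and $\chi\le\kappa\le C\chi$. For $0<\eta\le1/2$,
$$\Gamma(r)\ge(1+c\eta)r\ \text{ if }r\le(1-\eta)\kappa,\qquad \Gamma(r)\le(1-c\eta)r\ \text{ if }r\ge(1+\eta)\kappa .$$

**Proof.** (a) Since $Q\ge0$, multiplying an $r$-admissible function by $\lambda\in(0,1]$ gives a $\lambda r$-admissible one. This gives the monotonicity of $\Gamma(r)/r$. The monotonicity of $\Gamma$ and its upper bound are immediate. For $q\in(a,b)$ let
$$u_q(z)=D(q)+q\log\frac{|z|}q+(1-q)\log\frac{|1-z|}{1-q}=D(q)+\log w(z)-\mathrm{kl}(q\|\xi(z)).$$
This function is $\frac12D(q)$-admissible, and $u_q(q)=D(q)$. Multiples of $u_{q_*}$ give the lower bound.

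(b) The bound $d\le Cm$ follows from $r\ge cd^2$. Let $A(t)=\operatorname{Re}\sqrt{d^2-(t-t_c)^2}\ge0$. It vanishes on the real rays $|t-t_c|\ge d$ and is harmonic elsewhere, so it is subharmonic. With $x=\operatorname{Re}t-t_c$, where $A>0$ we have
$$y^2=A^2-\frac{d^2A^2}{A^2+x^2}.\tag{4}$$
Hence $|y|\le A\le|y|+d$. Since $m|y|\le r+\log\cosh y$, Lemma 1(c) applies to $rmA/(r+md)$. Using $m^2\le2r$, we get $\Gamma\ge md/(1+2d/m)$.

For the upper bound, let $u$ be admissible and first suppose that $d/m$ is small. Consider $\max\{u\circ p-m'A,0\}$ on the disc of radius $cm$ about $t_c-d$. It vanishes on the two rays, so it is subharmonic there. By Lemma 1(b) it is at most $\Gamma$. Lemma 1(a) now gives
$$\Gamma\le m'd+C(d/m)^{1/3}\,\Gamma.$$
As $m'/m=1+O(d^2/m^2)$, the estimate follows.

If instead $d/m\ge c$, it suffices to show $\Gamma\le Cmd$. For $r\le1$, use $\Gamma\le2r\le Cm^2$. For $r>1$ we have $md\ge c$, while $u$ is bounded by the Green function of $\mathbb C\setminus[0,\gamma]$ with pole at infinity. In all cases $r\ge m^2/2\ge cmd$, which completes (b).

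(c) Put $X(r)=\Gamma(r)-r$. By (a) and (b), $X$ is continuous, positive on $(0,\chi)$ and negative beyond $C\chi$. Let $\kappa$ be a zero.

Take $\chi/2\le r'<r$, an $r$-admissible $u$, and $x_0\in[a,b]$ with $u(x_0)\ge\Gamma(r)/2$. Lemma 1(a,b), on discs of radius $cd$, shows that $\operatorname{dist}(x_0,E)\ge cd$. Thus $r_0=D(x_0)/2$ lies in $[c\chi,\chi/2]$. Write $r'=\lambda r+(1-\lambda)r_0$, so that $1-\lambda\ge1-r'/r$. The function $\lambda u+(1-\lambda)u_{x_0}$ is $r'$-admissible. Letting $u(x_0)\to\Gamma(r)$, we obtain
$$X(r')\ge\lambda X(r)+c\chi(1-r'/r)\quad\text{for some }\lambda\in[0,1].$$
Apply this to the pairs $(r',r)=((1-\eta)\kappa,\kappa)$ and $(\kappa,(1+\eta)\kappa)$, and use the monotonicity of $\Gamma(r)/r$. This gives both inequalities, and they imply uniqueness. ∎

## 5 Techniques for Constructing the Estimator

We replace the pass/fail score by a signed score, built in three steps. Throughout this section $r\ge\chi/2$ and $\Gamma=\Gamma(r)$. By Lemma 2,
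$$Md^2\le CMmd\asymp\Lambda,\qquad M\Gamma\le2\Lambda.\tag{5}$$

### 5.1 Stability of the constraints

**Lemma 3.** Let $T\ge2+\Lambda$ and $\rho=c_0d/T^3$, where $c_0$ is a small constant.

(a) Suppose $u$ is subharmonic, $u\le r+Q$, $Mu\le2T$ on $[0,1]$, and $u\le0$ on a component $I$ of $E$. Then $Mu(p(t))\le1$ for all $t$ within distance $\rho$ of $p^{-1}(I)$.

(b) If $|t-t'|\le\rho$, then $MQ(p(t'))\le MQ(p(t))+(M/T)\log w(p(t))+1$.

**Proof.** (a) By Lemma 1(b) and (5), $Mu\circ p\le CT$ on discs of radius $cd$ centred in $p^{-1}(I)$. Each such disc has a radius inside $p^{-1}(I)$. Apply Lemma 1(a).

(b) Since $\tanh^2y\le2\log\cosh y$,
$$\log\cosh y'-\log\cosh y\le\rho\tanh|y|+\rho^2/2\le T^{-1}\log\cosh y+T\rho^2 .$$
By (1), the term $\psi$ changes by at most $Cd\rho$. Finally, $M(T\rho^2+Cd\rho)\le1$ by (5). ∎

### 5.2 A peak polynomial

For the rest of this section $T=2+\Lambda$, and we assume that $T$ exceeds a large constant $T_0$.

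**Lemma 4.** There are $x_0\in[a,b]$, a number $\eta=C_1/T\le1/2$ with $\eta M\ge4$, and a polynomial $K$ of degree at most $M-1$ with the following properties. It is nonnegative on $\mathbb R$, and $\int_0^1K=1$. With $\langle z\rangle=1+|z-x_0|/d$ and $\beta_0=T^Ce^{-M\Gamma}$,
$$K(z)\le\frac{\beta_0}{d\langle z\rangle^2}\ \text{ on }E,\qquad |K(z)|\le\frac{\beta_0\sqrt n}{d\langle z\rangle^2}\,w(z)^{(1-\eta/2)M}e^{M\psi(\xi(z))}\ \text{ on }\mathbb C.\tag{6}$$

**Proof.** We use two published results about a subharmonic function $\varphi$ on $\mathbb C$.

- *Ohsawa–Takegoshi* [14]. If $\varphi(0)>-\infty$, there is a holomorphic $R_0$ on the unit disc with $R_0(0)=1$ and $\int_{|\zeta|<1}|R_0|^2e^{-\varphi}\le Ce^{-\varphi(0)}$, where $C$ is absolute.
- *Hörmander* [15, Theorem 4.4.2]. If $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

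Let $\sigma$ be a smooth cutoff supported in the unit disc and equal to $1$ on $|\zeta|\le1/2$. Solve $\bar\partial v=R_0\bar\partial\sigma$ with the weight $\varphi+2\log|\zeta|$. The singular weight forces $v(0)=0$. So $R=\sigma R_0-v$ is entire, $R(0)=1$, and
$$\int|R|^2e^{-\varphi}(1+|\zeta|)^{-6}\le Ce^{-\varphi(0)}.$$

Choose an admissible $u$ and a point $x_0$ with $Mu(x_0)\ge M\Gamma-1$. Take $\varphi(\zeta)=(1-\eta)Mu(x_0+d\zeta)$, so that $\varphi(0)\ge M\Gamma-C$ by (5). From now on we regard $R$ as a function of $z=x_0+d\zeta$.

Let $\mathcal D_z$ be the disc about $z$ of radius $cdT^{-6}/\langle z\rangle$. The mean value inequality gives
$$|R(z)|^2\le T^Ce^{-M\Gamma}\langle z\rangle^8\exp\Big((1-\eta)M\sup_{\mathcal D_z}u\Big).\tag{7}$$
If $z=p(t)$, every point of $\mathcal D_z$ is $p(t')$ for some $t'$ with $|t'-t|\le\rho$. For $|z-x_0|\le\gamma/2$ this holds because the branches of $p^{-1}$ are Lipschitz there. Otherwise the radius is at most $\rho^2/\pi^2$, and the preimage $t'$ nearest to $t$ satisfies
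$$|p(t)-p(t')|=\Big|\sin\frac{t-t'}2\,\sin\frac{t+t'}2\Big|\ge\frac{|t-t'|^2}{\pi^2}.$$
So Lemma 3 controls the supremum in (7).

Next we remove the growth in $\langle z\rangle$. Write $x_0=p(t_0)$ with $t_0\in(0,\pi)$. One of $k=\lceil1/d\rceil$ and $k=\lceil1/d\rceil+1$ satisfies $|\sin kt_0|\ge\frac12\sin t_0$. Let $S$ be the polynomial with $S(p(t))=\cos kt$, so that $|S'(x_0)|\ge k$. Put
$$J(z)=\frac{S(z)-S(x_0)}{S'(x_0)(z-x_0)} .$$
Then $J(x_0)=1$ and $|J(z)|\le Ce^{C|y|/d}/\langle z\rangle$. For $|z-x_0|\le cd$ this bound follows from the maximum principle. Define
$$K_0(z)=R(z)\,\overline{R(\bar z)}\,J(z)^{10}.$$
This is entire and nonnegative on $\mathbb R$, and $K_0(x_0)=1$.

On $E$, (7) and Lemma 3(a) give $K_0\le T^Ce^{-M\Gamma}\langle z\rangle^{-2}$. In general, by (5),
$$\frac{|y|}d\le\frac{r+\log w}{md}\le\frac{CM}T(r+\log w),$$
where $C$ does not depend on $C_1$. For large $C_1$, the factor $1-\eta$ in (7) therefore absorbs both the growth of $J^{10}$ and the error term in Lemma 3(b). This gives
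$$|K_0(z)|\le T^Ce^{-M\Gamma}\langle z\rangle^{-2}e^{Mr}\,w(z)^{(1-\eta/2)M}e^{M\psi(\xi(z))}.$$
By Liouville's theorem, $K_0$ is a polynomial of degree at most $M-1$. Also $e^{Mr}=\sqrt n$, and $\eta M\ge4$ for large $C_1$ because $T\le CM$.

On $|z-x_0|\le cd/T$, Lemma 1(b) gives $M\sup_{\mathcal D_z}u\le M\Gamma+C$, so $|K_0|\le T^C$ there. By Cauchy's estimate, $K_0\ge1/2$ on an interval of length $dT^{-C}$ about $x_0$. Hence $K=K_0/\int_0^1K_0$ satisfies (6). ∎

### 5.3 From the polynomial to a score

**Lemma 5.** There are $\beta=T^Ce^{-M\Gamma}$ and a score $f$ such that $\mathbb E_pf$ increases from $0$ to $1$ on $[0,1]$, and
$$\mathbb E_af\le\beta,\qquad \mathbb E_bf\ge1-\beta,\qquad |f_k-f_k^\circ|\le\beta\sqrt n\,e^{MD(k/M)/2}.$$

**Proof.** Define $f$ by $\mathbb E_pf=\int_0^pK$. All claims but the last follow directly from Lemma 4. We have $f_0=0$, $f_M=1$ and $K=\sum_jK_jB_{M-1,j}$, where $K_j=M(f_{j+1}-f_j)$.

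Fix $x\in(0,1)$. Put $v=1-x+xe^{i\phi}$ and $z=xe^{i\phi}/v$. Then
$$v^{M-1}K(z)=\sum_jK_jB_{M-1,j}(x)e^{ij\phi},\qquad w(z)=1/|v|,\qquad \xi(z)=x.$$
The identity $w(z)(x-x_0)=(1-x_0)|z|-x_0|1-z|$ and the triangle inequality give $\langle z\rangle\ge\langle x\rangle$. Also $|v|^2\le\exp(-4x(1-x)\phi^2/\pi^2)$ for $|\phi|\le\pi$. Extracting a Fourier coefficient and using $\eta M/2-1\ge\eta M/4$, we get
$$|K_j|\,B_{M-1,j}(x)\le\frac{\beta_0\sqrt n\,e^{M\psi(x)}}{d\langle x\rangle^2}\cdot\frac{C}{\sqrt{\eta Mx(1-x)}}.$$
For $q=j/(M-1)\in(0,1)$, Stirling's formula gives
$$B_{M-1,j}(x)\ge\frac{c\,e^{-M\,\mathrm{kl}(q\|x)}}{\sqrt{Mq(1-q)}}.$$

We choose $x$ so that $\psi(x)+\mathrm{kl}(q\|x)\le D(q)/2$.

- If $q\in E$, take $x=q$.
- If $a<q\le q_*$, let the log-odds of $x$ be the average of those of $a$ and $q$. The concave function $\frac12\mathrm{kl}(\cdot\|a)-\mathrm{kl}(\cdot\|x)$ is then maximal at $q$, which gives the inequality.
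- If $q_*<q<b$, do the same with $b$ in place of $a$.

In each case $\langle x\rangle\asymp\langle q\rangle$ and $x(1-x)\asymp q(1-q)$. Therefore
$$|f_{j+1}-f_j|\le\frac{C\sqrt T\,\beta_0\sqrt n}{Md\,\langle q\rangle^2}\,e^{MD(q)/2}.$$
For $q\in\{0,1\}$ the same bound follows from $K_j=K(q)$.

Sum over $j<k$ if $k/M\le q_*$, and over $j\ge k$ otherwise. In both sums $D(q)\le D(k/M)$. Since $\sum_j\langle q\rangle^{-2}\le C(1+Md)\le CMd$, the last claim follows. ∎

## 6 Evaluating the Optimal Confidence

**Theorem 1.** Let $T=2+\Lambda$. Then
$$cT^{-3}e^{-\Lambda}\ \le\ \epsilon^*\ \le\ T^Ce^{-\Lambda}.$$
Moreover, for every $\nu\in(0,1]$, an average of scores minus a constant has slack at most
$$(1+4\nu)\sqrt{2/n}+\nu^{-1}T^Ce^{-M\Gamma(r)}.\tag{8}$$
The lower bound holds even if no category has accuracy in $[a,b)$.

**Proof of the upper bound.** It suffices to prove (8). If $r\le\chi/2$, then $\Gamma\le\chi$ and Proposition 1 applies. If $r>\chi/2$ and $T\le T_0$, then (8) exceeds $1$ for large $C$, by (5). Otherwise take $f$ and $\beta$ from Lemma 5, and put $\lambda=\beta e^{M\chi}$. If $\lambda>1$, Proposition 1 applies again. So assume $\lambda\le1$.

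The score $f$ may have large variance on categories inside the gap. We compensate with a bias that Definition 2 allows for such categories. Put
$$g_k=\tfrac12\beta e^{MD(k/M)}\le\lambda/2,\qquad F=(1-\lambda)f+\lambda f^\circ+(1-2f^\circ)g .$$
Then $(1-\lambda)f\le F-g$ and $F+g\le(1-\lambda)f+\lambda$. Hence $\mathbb E_p(F-g)\ge0$ and $\mathbb E_p(F+g)\le1$ for every $p$. For $p\in E$,
$$\sum_kB_{M,k}(p)e^{MD(k/M)}\le1+\sum_{a<k/M<b}B_{M,k}(k/M)\le1+\frac{C(1+Md)}{\sqrt M}\le C\sqrt T .$$
Together with (3) and Lemma 5, these bounds give, for $\beta_1=C\sqrt T\beta$ and every population,
$$\mathbb E(F+g)\le\theta_G(a)+\beta_1,\qquad \mathbb E(F-g)\ge\theta_G(b)-\beta_1.\tag{9}$$

Let $h=F-f^\circ$. As $e^{M\chi/2}\le\sqrt n$, we have $|h_k|\le2\beta\sqrt n\,e^{MD(k/M)/2}$. Thus $|h|\le2\beta n$ and $h^2\le8\beta ng$. Choose
$$s=\min\Big\{\sqrt{8/n},\ \frac{\nu}{32\beta n}\Big\},$$
so that $s\le1$ and $|sh|\le1$.

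Tilt $\pi_G$ by $e^{\pm sf^\circ}$. The density of the tilted law differs from $1$ by at most $2s$. Apply Hoeffding's lemma to $f^\circ$. Under the tilted law, apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=\pm sh$. This gives
$$\begin{aligned}\log\mathbb Ee^{\pm sF}&\le\pm s\,\mathbb EF+s^2/8+2s^2\,\mathbb E|h|+3s^2\,\mathbb Eh^2\\&\le\pm s\,\mathbb EF+s^2(1/8+\nu)+4s^2\,\mathbb Eh^2/\nu\\&\le\pm s\,\mathbb E(F\pm g)+s^2(1/8+\nu).\end{aligned}$$

Let $\tau=\beta_1+s(1/8+\nu)+1/(ns)$ and $L=N^{-1}\sum_iF_{X_i}-\tau$. By (9) and Markov's inequality, each of the events $L>\theta_G(a)$ and $L<\theta_G(b)-2\tau$ has probability at most $e^{-N/n}=\delta$. Finally,
$$2\tau\le(1+4\nu)\sqrt{2/n}+2\beta_1+64\beta/\nu,$$
which proves (8).

**Proof of the lower bound.** We use only populations supported in $[0,a)\cup[b,1]$, and write $\theta(G)=\theta_G(a)=\theta_G(b)$. Let $\mathcal V$ be the set of $v\in\mathbb R^{M+1}$ such that $\sum_kv_k^2/\pi_H(k)\le1/n$ for some such population $H$, with $0/0=0$. This set is convex and contains a neighbourhood of $0$. Define
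$$\Omega(v)=\sup\{\theta(G)-\theta(G'):\ \pi_G-\pi_{G'}-v\in\mathcal V\},\qquad \omega=\Omega(0).$$

*Step 1: $\epsilon^*\ge\omega/2$.* Suppose $L$ has slack $\epsilon<\omega/2$. Take $G,G',H$ witnessing $\omega>2\epsilon$, and put $G_1=(G+H)/2$ and $G_0=(G'+H)/2$. The chi-square divergence of $\pi_{G_1}$ from $\pi_{G_0}$ is at most $1/(2n)$. The event $L>\theta(G_0)$ has probability at most $\delta$ under $G_0$ and at least $1-\delta$ under $G_1$. By Cauchy–Schwarz,
$$\tfrac9{16}\le(1-\delta)^2\le\delta\big(1+\tfrac1{2n}\big)^N\le\sqrt\delta\le\tfrac12,$$
a contradiction.

*Step 2: a dual polynomial.* The function $\Omega$ is concave and finite near $0$, so it has a supergradient $f$ at $0$. Thus
$$\theta(G)-\theta(G')\le\omega+f\cdot(\pi_G-\pi_{G'}-v)\quad\text{for all }G,G'\text{ and all }v\in\mathcal V.$$
Let $P(p)=\mathbb E_pf$. Taking point masses and $v=0$ shows that $P-\mathbf 1_{[b,1]}$ has oscillation at most $\omega$ on $E$. Taking $G=G'$ and $v_k$ proportional to $f_kB_{M,k}(p)$ shows that $\mathbb E_pf^2\le n\omega^2$ on $E$. The point $a$ is covered by continuity.

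We may assume $\omega\le1/2$. Then $P(b)-P(a)\ge1/2$, so $\omega\sqrt n\ge1/4$. This finishes the proof if $\Gamma\ge r$. From now on $\Gamma<r$, so $r>\chi$ and $\Lambda=M\Gamma$.

*Step 3: the obstacle.* For $x\in(a,b)$ and $\lambda\in[0,1]$,
$$\sum_k\frac{B_{M,k}(x)^2}{B_{M,k}(a)+B_{M,k}(b)}\le\Big(\frac{x^2}{a^\lambda b^{1-\lambda}}+\frac{(1-x)^2}{(1-a)^\lambda(1-b)^{1-\lambda}}\Big)^M.$$
By the Gibbs variational formula, the logarithm of the bracket equals
$$\max_q\big[\lambda\,\mathrm{kl}(q\|a)+(1-\lambda)\,\mathrm{kl}(q\|b)-2\,\mathrm{kl}(q\|x)\big].$$
The expression is concave in $q$ and affine in $\lambda$. By the minimax theorem, the minimum over $\lambda$ is $2\psi(x)$, since points $q\notin[a,b]$ contribute negative values. Cauchy–Schwarz now gives $\mathbb E_x|f|\le\sqrt{2n}\,\omega e^{M\psi(x)}$. This also holds for $x\in E$, by Step 2. Consequently
$$|P(z)|\le w(z)^M\,\mathbb E_{\xi(z)}|f|\le\sqrt2\,\omega\,e^{M(r+Q(z))}\qquad(z\in\mathbb C).\tag{10}$$

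*Step 4: an admissible function.* Put
$$\tilde P=P\circ p,\qquad S=\max_{\mathbb R}|\tilde P'|\ge\frac1{4d},\qquad Z=1+\frac{dS}\omega .$$
We apply Lemma 3 with $T'=T+\log Z$ and $\rho=c_0d/T'^3$.

For $j\in\{0,1\}$, consider $M^{-1}\log(|P-P(j)|/(3\omega))$. By (10) it is at most $r+Q$. It is at most $0$ on the component of $E$ containing $j$. It is at most $M^{-1}\log Z$ on $[0,1]$, where $|P-P(j)|\le2\omega+2dS$. So Lemma 3(a) and Cauchy's estimate give $|\tilde P'|\le9\omega/\rho$ on $p^{-1}(E)$. Likewise, (10) and Lemma 3(b) give
$$|\tilde P'(t)|\le\frac{9\omega}\rho\exp\big(Mr+(1+1/T')MQ(p(t))\big)\qquad(t\in\mathbb C).$$
Since $|\tilde P'(t)|=|P'(z)|\,|z(1-z)|^{1/2}$ for $z=p(t)$, the function
$$u(z)=\frac1{(1+1/T')M}\log\frac{\rho\,|P'(z)|\,|z(1-z)|^{1/2}}{9\omega}$$
is $r$-admissible. Therefore $\rho S/(9\omega)\le e^{\Lambda+1}$, and so $Z\le C(T+\log Z)^3e^\Lambda$. This forces $\log Z\le CT$, and then $Z\le CT^3e^\Lambda$. As $\omega\ge1/(4Z)$, the theorem follows. ∎

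The contradiction in Step 1 survives small changes of the weights. So the lower bound also holds when populations must be uniform over a finite list of categories, of unrestricted length. It also covers adaptive protocols that use at most $N$ random categories and at most $M$ instances of each, since these can be simulated from the counts.

We now restate the result as a bound on the confidence.

**Corollary 1.** Let $0<\eta\le1/2$, and let $\epsilon$ be small enough in terms of $\eta$ and $\gamma$.

(a) If $M\ge(1+\eta)\log(1/\epsilon)/\kappa$, then slack $\epsilon$ is attainable with
$$\text{confidence}\ \ge\ 1-\exp\big(-(1-\eta)N\epsilon^2/2\big),$$
whenever the right side is at least $3/4$.

(b) If $M\le(1-\eta)\log(1/\epsilon)/\kappa$, then every estimator with slack $\epsilon$ at confidence $1-\delta\ge3/4$ has $\delta\ge\exp(-N\epsilon^{2+c\eta})$.

**Proof.** (a) Here $n=2/((1-\eta)\epsilon^2)$, so $r\le(1-\eta/2)\kappa$. By Lemma 2(c),
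$$T^Ce^{-M\Gamma}\le(2+\log n)^Cn^{-1/2-c\eta}.$$
Take $\nu=\eta/16$ in (8).

(b) Extra categories can be ignored, so Theorem 1 excludes $n<8$. It then gives $\log n\ge(2-o(1))\log(1/\epsilon)$, so $r\ge(1+\eta)\kappa$. Theorem 1 and Lemma 2(c) yield $\epsilon\ge c(2+\log n)^{-3}n^{-1/2+c\eta}$. Solving for $n$ gives the claim. ∎

For comparison, an evaluator who is told the exact accuracies of the $N$ categories gets $1-\exp(-N\epsilon^2/2)$ from Hoeffding's inequality.

## 7 Explicit Values and Comparisons

For $\varrho\ge\pi^2/8$, put $\ell=\sqrt{8\varrho}/\pi$ and
$$\Sigma(\varrho)=\frac\pi4\Big(\ell^2\arcsin\frac1\ell+\sqrt{\ell^2-1}\Big).$$

**Theorem 2.**

(a) If $d/m\to0$ and $Mmd\to\infty$, then $\log(1/\epsilon^*)\sim Mmd$. This is asymptotic to $d\sqrt{M\log n}$ if $\log n=o(M)$, and equals $Md$ if $n\ge4^M$.

(b) There is a universal function $\Gamma_\infty$ such that $\Gamma(r)/d^2\to\Gamma_\infty(\varrho)$ whenever $d\to0$ and $r/d^2\to\varrho\in(0,\infty)$. For $\varrho\ge1$,
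$$\frac{2\varrho}{\sqrt{2\varrho+1}}\le\Gamma_\infty(\varrho)\le\Sigma(\varrho+\tfrac14).\tag{11}$$

(c) As $d\to0$, the ratio $\kappa/\chi$ tends to a universal constant $K_*\in[3,3.6]$.

**Proof.** Part (a) follows from Theorem 1 and Lemma 2(b), since $md=o(r)$.

(b) Write $t=t_c+dz$, where now $z=x+iy$. By (1), (2) and the Lipschitz bound on $\psi$, the function $Q(p(t))/d^2$ converges to $y^2/2+\psi_\infty(x)$, where
$$\psi_\infty(x)=\begin{cases}1/4-x^2/2,&|x|\le1/2,\\(1-|x|)^2/2,&1/2\le|x|\le1,\\0,&|x|\ge1.\end{cases}$$
The convergence is locally uniform. Define $\Gamma_\infty(\varrho)$ as the supremum of $\max_{[-1,1]}U$ over subharmonic $U$ satisfying
$$U\le0\ \text{ on }\mathbb R\setminus(-1,1),\qquad U\le\varrho+y^2/2+\psi_\infty(x)\ \text{ on }\mathbb C.\tag{12}$$

Along a sequence of parameters, rescale nearly optimal admissible functions $u_j$ to $U_j(z)=u_j(p(t))/d^2$. The upper regularizations of $\sup_{j\ge k}U_j$ decrease, as $k\to\infty$, to a subharmonic function. It satisfies (12), where the condition on the rays follows from Lemma 1(a). The maxima on $[-1,1]$ of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit. So $\limsup\Gamma/d^2\le\Gamma_\infty$.

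Conversely, let $U$ satisfy (12) and let $0<\lambda<1$. Choose $Y$ so that $\lambda U<y^2/2-1$ for $|y|\ge Y$. Put
$$v(t)=\begin{cases}\max\{\lambda d^2U(z),\ \log\cosh(dy)\},&|y|<2Y,\\ \log\cosh(dy),&|y|\ge2Y.\end{cases}$$
For small $d$ the two formulas agree on $Y\le|y|<2Y$, so $v$ is subharmonic. It is at most $0$ on $p^{-1}(E)$. Also $v\le r+Q\circ p$ for small $d$: use the convergence above for $|x|\le1$, and $\psi\ge0$ for $|x|>1$. Lemma 1(c) gives $\liminf\Gamma/d^2\ge\lambda\max_{[-1,1]}U$. This proves the convergence. The bounds (11) are proved in the Appendix.

(c) Let $\varrho_0$ be a limit point of $\kappa/d^2$. By Lemma 2(c), $\Gamma_\infty(\varrho)>\varrho$ for $\varrho<\varrho_0$ and $\Gamma_\infty(\varrho)<\varrho$ for $\varrho>\varrho_0$. So $\varrho_0$ is unique, and $K_*=2\varrho_0$. By (11), $\Gamma_\infty(3/2)\ge3/2$ and $\Gamma_\infty(1.8)\le\Sigma(2.05)=1.797\ldots<1.8$. ∎

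The estimator of Brennan et al. [6] minimizes the fraction above $a$ over a set of populations. The set consists of those whose count distribution function is uniformly within $\tau=\sqrt{\log(2/\delta)/(2N)}$ of the empirical one.

**Proposition 2.** For each $\eta>0$ there is $c_\eta>0$ with the following property. If $d$ is small, $n$ is large and $r\ge(1+\eta)\pi^2d^2/8$, then the slack of this estimator is at least $n^{-1/2+c_\eta}$.

**Proof.** Repeat the lower bound of Theorem 1 with $\mathcal V=\{v:\|v\|_1\le\tau/10\}$. Suppose $\pi_G-\pi_{G'}\in\mathcal V$ and the data come from $G$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality bounds the probability of a uniform deviation above $x$ by $2e^{-2Nx^2}$. So $G'$ is feasible with probability at least $1-2(\delta/2)^{0.81}>1/2$, and the slack is at least $\omega$.

Step 2 now gives $|f_k|\le15\omega\sqrt n$, so $|P|\le15\omega\sqrt n\,w^M$. Let $\Gamma^0\le\Gamma$ be defined as $\Gamma$ is, but with $\psi$ replaced by $0$. Step 4, with larger numerical constants, gives $\omega\ge cT^{-3}e^{-M\Gamma^0(r)}$ whenever $\Gamma^0(r)\le r$.

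The first half of the convergence proof above, together with the Appendix, gives $\limsup\Gamma^0(\varrho d^2)/d^2\le\Sigma(\varrho)$. We have $\Sigma(\pi^2/8)=\pi^2/8$, and $\Sigma'(\varrho)=\frac2\pi\arcsin(1/\ell)<1$ beyond that point. Take $\varrho=(1+\eta)\pi^2/8$ and use that $\Gamma^0(r)/r$ is nonincreasing. ∎

The table shows the number of instances per category needed for slack $O(n^{-1/2})$, in units of $(\log n)/d^2$, as $n\to\infty$ and then $d\to0$.

| Estimator | Instances per category |
|---|---|
| Counting [1], with the best cutoff and margin | $1$ |
| Kolmogorov–Smirnov band [6] | at least $4/\pi^2>0.405$ |
| Theorem 1, optimal among all estimators | $1/K_*\in[5/18,\ 1/3]$ |

## 8 Conclusion

We determined the trade-off between categories, instances, slack and confidence in fraction-accurate estimation, up to a factor polylogarithmic in the slack. Signed scores attain it. At small tolerances they need asymptotically at most a third of the instances per category that counting needs. We do not have a closed form for $K_*$. The polylogarithmic factors were not optimized, so we make no numerical claim for sample sizes as small as those in the experiments of [1].

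## Appendix: The Bounds (11)

**Lower bound.** We use the exponent of the classical Kaiser–Bessel window. Put
$$h^2=2\varrho,\qquad \mu=\frac{h^2}{\sqrt{h^2+1}},\qquad g=h^2-\mu^2=\frac{\mu^2}{h^2}\ge\frac12 .$$
Let $U=\mu A$, where $A=\operatorname{Re}\sqrt{1-z^2}$. Then $U$ is subharmonic, vanishes on the rays, and has $U(0)=\mu$. By (4) with $d=1$, condition (12) follows once we show, for all $A>0$ and $x\ge0$, that
$$(A-\mu)^2+g+2\psi_\infty(x)\ge\frac{A^2}{A^2+x^2}.\tag{13}$$

Let $\phi$ be the polar angle of $(x,A)$, so that the right side is $\sin^2\phi$. Suppose first that $1/2\le x\le1$. Then $(A-\mu)^2+2\psi_\infty(x)$ is the squared distance from $(x,A)$ to $(1,\mu)$, which is at least $(\mu\cos\phi-\sin\phi)^2$. So (13) follows from the identity
$$(\mu\cos\phi-\sin\phi)^2+g-\sin^2\phi=\big(h\cos\phi-\tfrac\mu h\sin\phi\big)^2 .$$
For $x\ge1$, the left side of (13) is constant in $x$ and the right side decreases. For $x\le1/2$, the left side is affine in $x^2$ and the right side is convex in $x^2$. Since (13) holds at $x=0$ and at $x=1/2$, it holds in between.

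**Upper bound.** Let $U$ be subharmonic, with $U\le0$ on $\mathbb R\setminus(-1,1)$ and $U\le\varrho'+y^2/2$, where $\varrho'=\pi^2\ell^2/8$ and $\ell\ge1$. We show that $U\le\Sigma(\varrho')$ on $[-1,1]$. Since $\psi_\infty\le1/4$, this gives the upper bound in (11).

On the strip $0\le\operatorname{Im}s\le\pi/2$, define the holomorphic functions
$$\Phi(s)=s^2\Big(\ell^2+\frac1{\sinh^2s}\Big),\qquad W(s)=\frac\pi2\Big(\ell^2s+\frac{s}{2\sinh^2s}-\frac{\coth s}2\Big).$$
Their singularities at $0$ are removable, and $W'=\pi\Phi'/(4s)$. The function $V(s)=\max_\pm U(\pm\sqrt{\Phi(s)})$ is subharmonic. It is bounded above, because $\sqrt\Phi=\pm\ell s+o(1)$ at the ends of the strip. The harmonic function $\operatorname{Im}W$ is bounded.

For real $s$ we have $\Phi=(\ell^2-1)s^2+s^2\coth^2s\ge1$, so $V\le0=\operatorname{Im}W$. For $s=\sigma+i\pi/2$ we have $(\operatorname{Im}\sqrt\Phi)^2=\frac{\pi^2}4(\ell^2-\operatorname{sech}^2\sigma)$, so
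$$V\le\varrho'+\frac{\pi^2}8(\ell^2-\operatorname{sech}^2\sigma)=\operatorname{Im}W.$$
By the Phragmén–Lindelöf principle, $V\le\operatorname{Im}W$ throughout the strip.

Let $\phi$ increase from $0$ to $\phi_0=\arcsin(1/\ell)$. Then $\Phi(i\phi)=\phi^2\cot^2\phi-(\ell^2-1)\phi^2$ decreases from $1$ to $0$, so the points $\pm\sqrt{\Phi(i\phi)}$ cover $[-1,1]$. By the formula for $W'$, the value $\operatorname{Im}W(i\phi)$ increases. Hence
$$\max_{[-1,1]}U\le\operatorname{Im}W(i\phi_0)=\Sigma(\varrho').\qquad∎$$
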